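\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spt}{\operatorname{spt}}

\title{Graph Laplacians detect every topological singularity\\ of a quasiconvex space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a boundary, an edge or an intersection of manifolds, the graph Laplacian with bandwidth $t$ grows like $1/\sqrt t$. Results of this kind start from a model of the singularity. To use the effect on data one needs the converse: where the operator stays below this size, the data must look like a manifold.

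We prove such a converse for every probability measure on $\R^N$ whose support is quasiconvex, that is, whose path distances are comparable to Euclidean ones. Nothing is assumed about dimension, density, doubling or smoothness. Near any point where the support is not a topological manifold, the normalized Gaussian graph Laplacian of the coordinates exceeds $c/\sqrt t$ for arbitrarily small $t$. Here $c>0$ depends only on $N$ and the quasiconvexity constant. A version for a bounded range of scales applies directly to finite point sets.

The main step is a rigidity theorem in every dimension and codimension. Suppose that a measure has uniformly connected support, and that every ball centered on the support has its center of mass at its center. Then the measure is a multiple of Lebesgue measure on an affine plane. We also show that periodic measures with this center of mass property are stacks of parallel planes. This classifies the symmetric measures of Mattila and Preiss within these two classes.
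\end{abstract}

\section{Introduction}

Laplacian-based learning is usually justified by assuming that the data lie on a smooth manifold. Belkin, Que, Wang and Zhou \cite{BQWZ} examined what happens at boundaries, edges and intersections. In each case the graph Laplacian $L_tf$ acquires a term of size $1/\sqrt t$ within distance $\sqrt t$ of the singular set, and they proposed using this term to locate singularities.

The geometry of a data set is not known in advance, and it need not come from any list of models. It may mix dimensions, have a degenerating density, or be fractal. The proposal therefore raises a question that no model computation can answer: \emph{can a singularity escape the graph Laplacian?}

The difficulty lies in spaces that change dimension with scale. A triply periodic minimal surface looks two-dimensional from close by and three-dimensional from far away. At both extremes the graph Laplacian of the coordinates tends to zero. If some such space were also invisible at the intermediate bandwidths, the operator could not distinguish it from a flat one. We show that no uniformly connected space does this, and deduce that the $1/\sqrt t$ effect is present at every topological singularity of a quasiconvex space.

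\medskip\noindent{\bf Related work.}
Pointwise limits on smooth manifolds are treated in \cite{BN,CL,HAL}. The analysis of \cite{BQWZ} was made explicit for unions of manifolds by Andersson and Avelin \cite{AA}, and extended to corners and cusps by Pal and Tewodrose \cite{PT}. Bungert and Slep\v cev \cite{BS} prove spectral convergence on intersecting manifolds. In these works the structure of the space is a hypothesis.

The measures for which the $1/\sqrt t$ term vanishes identically are known in geometric measure theory as \emph{symmetric measures}. Mattila \cite{M} showed that in the plane they are discrete, or sums of length measures on parallel lines, or multiples of area. In higher dimensions, Mattila and Preiss \cite{MP} determined their behavior at infinity, which suffices when the dimension of the measure is prescribed. Related rectifiability results under density or growth bounds appear in \cite{JNT,V}. Jaye, Nazarov and Tolsa \cite[Section 4]{JNT} expect that in every dimension such measures are stacks of parallel planes, with an additional reflection symmetry. Theorems \ref{thm:connected} and \ref{thm:periodic} establish the parallel plane structure for uniformly connected and for periodic measures.

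We borrow several ideas. Lemma \ref{lem:growth} is the Gaussian form of the Mattila--Preiss growth estimate. The analyticity of the support in Lemma \ref{lem:charts} follows Kirchheim and Preiss \cite{KP}. Reading normals from singularities of spherical means, and the possibility that these singularities cancel, are familiar from Agranovsky and Quinto \cite{AQ}. The periodic case uses Puiseux expansions in several variables \cite{McD} and, as in \cite{BR}, the behavior of a trigonometric variety far out in the complex domain.

\medskip\noindent{\bf Summary of results.}
Let $\id$ be the vector of coordinate functions.

\smallskip\noindent{\bf Detection.}
Under a local connectivity condition and a weak lower bound on mass, smallness of $\sqrt t\,|L_t\id|$ over a bounded range of bandwidths forces the measure to be close to a uniform measure on a plane (Theorem \ref{thm:scale}). For quasiconvex supports, smallness at all fine scales gives a topological manifold (Theorem \ref{thm:gap}).

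\smallskip\noindent{\bf Rigidity.}
If $L_t\id=0$ on the support for all $t$, then the measure is flat when the support is uniformly connected (Theorem \ref{thm:connected}). It is a stack of parallel planes when it is periodic (Theorem \ref{thm:periodic}).

\medskip\noindent{\bf Significant points and observations:}

\smallskip\noindent{\bf 1. Dimension is a conclusion.}
The existence of an integer dimension, and the near uniformity of the density, are deduced from the action of $L_t$ on $N$ linear functions.

\smallskip\noindent{\bf 2. Large bandwidths matter.}
On a smooth manifold with constant density, the limit $t\to0$ only says that the mean curvature vanishes. Our proof of Theorem \ref{thm:connected} uses distant parts of the support instead. It counts the normals that reach a point from distance about $R$, and shows that their contributions cannot all cancel.

\smallskip\noindent{\bf 3. Finite samples.}
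Theorem \ref{thm:scale} applies to an empirical measure, and its hypotheses then concern only the data graph. No sampling model is needed (Section \ref{sec:finite}).

\smallskip\noindent{\bf 4. Connectivity cannot be dropped.}
Section \ref{sec:discussion} gives a disconnected space with a singularity at which the $1/\sqrt t$ effect is absent.

\section{Problem Setup}

Let $\mu$ be a nonzero Radon measure on $\R^N$ with support $S$. Put
\[
u(x,r)=\int e^{-|x-y|^2/2r^2}\,d\mu(y).
\]
We only consider measures for which this is finite for all $x$ and $r>0$. It is then real analytic in $(x,r)$.

\medskip\noindent{\bf Graph Laplacian.}
With $t=r^2$, the random walk normalized graph Laplacian is
\[
L_tf(x)=\frac1{t\,u(x,r)}\int e^{-|x-y|^2/2t}\,(f(x)-f(y))\,d\mu(y).
\]
For an empirical measure this is the usual matrix, with self-loops. On the spaces of \cite{BQWZ}, after a rescaling of $t$, it differs from the unnormalized operator by a factor bounded above and below. Since $L_t\id=-\nabla\log u$, the size of the $1/\sqrt t$ term is
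\[
\delta(x,r)=\sqrt t\,|L_t\id(x)|=r\,|\nabla\log u(x,r)|.
\]
Let $m(x,r)$ and $r^2\Sigma(x,r)$ be the mean and covariance of the probability measure $e^{-|x-y|^2/2r^2}d\mu(y)/u(x,r)$. Differentiation gives
\begin{equation}\label{eq:hess}
m=x+r^2\nabla\log u,\qquad D_xm=\Sigma,\qquad D^2\log u=\frac{\Sigma-I}{r^2}\ \ge\ -\frac I{r^2}.
\end{equation}
The support can be recovered from $u$, because
\begin{equation}\label{eq:dist}
\lim_{r\to0}2r^2\log u(z,r)=-\dist(z,S)^2 .
\end{equation}

\medskip\noindent{\bf Symmetric and flat measures.}
We call $\mu$ \emph{symmetric} if $\nabla u(x,r)=0$ for all $x\in S$ and $r>0$. By uniqueness of the Laplace transform, this is equivalent to $\int_{B(x,r)}(y-x)\,d\mu(y)=0$ for all $x\in S$ and $r>0$. We call $\mu$ \emph{flat} if it is a multiple of Hausdorff measure $\HH^d$ on an affine $d$-plane, $0\le d\le N$.

Let $\mu^{x,r}$ be the image of $\mu/u(x,r)$ under $y\mapsto(y-x)/r$. We say that $\mu$ is \emph{$\eta$-flat at $(x,r)$} if there is a linear subspace $V$, of some dimension $d$, with two properties:
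\begin{itemize}
\item Within $B(0,1/\eta)$, every point of $\spt\mu^{x,r}$ is within $\eta$ of $V$, and every point of $V$ is within $\eta$ of $\spt\mu^{x,r}$.
\item For every $1$-Lipschitz $\varphi$ supported in $B(0,1/\eta)$,
$\left|\int\varphi\,d\mu^{x,r}-(2\pi)^{-d/2}\int_V\varphi\,d\HH^d\right|\le\eta$.
\end{itemize}

\medskip\noindent{\bf Connectivity.}
Let $K\ge1$. The set $S$ is \emph{$K$-quasiconvex} if any $x,y\in S$ are joined by a path in $S$ of length at most $K|x-y|$. It is $K$-quasiconvex \emph{near $x_0$} if this holds for $x,y$ in a neighborhood of $x_0$. Smooth boundaries, and edges and intersections with a nonzero angle, have this property.

The set $S$ is \emph{uniformly connected} if for each $\rho$ there is a $\rho'$ such that any two of its points at distance at most $\rho$ lie in a connected subset of $S$ of diameter at most $\rho'$. Quasiconvex sets are uniformly connected.

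\section{Limit Analysis of the Graph Laplacian on General Spaces}

\subsection{Detection of Singularities}

\begin{theorem}\label{thm:scale}
For every $N$, $K$ and $\eta>0$ there is an $\varepsilon>0$ with the following property. Let $\mu$ be a probability measure on $\R^N$, let $x\in S$, and let $R\ge r/\varepsilon$. Assume:
\begin{enumerate}
\item[(i)] Any $y,y'\in S\cap B(x,R)$ are joined by a chain of points of $S$ with steps at most $\varepsilon r$ and total length at most $K|y-y'|$.
\item[(ii)] $u(x,r)\ge e^{-R/r}$.
\item[(iii)] $\delta(y,\rho)\le\varepsilon$ for all $y\in S\cap B(x,3KR)$ and $\varepsilon r\le\rho\le r/\varepsilon$.
\end{enumerate}
Then $\mu$ is $\eta$-flat at $(x,r)$.
\end{theorem}

At an intersection the $1/\sqrt t$ term appears next to the singular set, and may vanish on it \cite{BQWZ}. We therefore measure the effect at $x_0\in S$ by
\[
g(x_0)=\limsup_{S\ni x\to x_0,\ t\to0}\ \sqrt t\,|L_t\id(x)| .
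\]

\begin{theorem}\label{thm:gap}
For every $N$ and $K$ there is a $c>0$ such that the following holds for every probability measure $\mu$ on $\R^N$ whose support $S$ is $K$-quasiconvex near $x_0\in S$.
\begin{enumerate}
\item[(a)] If $g(x_0)\le c$, then a neighborhood of $x_0$ in $S$ is a topological manifold without boundary.
\item[(b)] $g(x_0)=0$ if and only if, for each $\eta>0$, the measure $\mu$ is $\eta$-flat at $(x,r)$ for all $x\in S$ sufficiently close to $x_0$ and all sufficiently small $r$.
\end{enumerate}
\end{theorem}

Part (a) gives one threshold for all topological singularities. Part (b) also covers edges and jumps of the density, which may be arbitrarily faint. Both theorems follow by compactness from the next result; see Appendix \ref{app:gap}.

\subsection{Symmetric Measures with Uniformly Connected Support}

\begin{theorem}\label{thm:connected}
A symmetric measure on $\R^N$ with uniformly connected support is flat.
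\end{theorem}

We use two lemmas, proved in Appendix \ref{app:lemmas}. Say that a closed submanifold $M$ has \emph{bounded geometry} if there is an $r_0>0$ such that, for every $x\in M$, the whole of $M\cap B(x,r_0)$ is a single graph over the tangent plane, with derivatives of each order bounded independently of $x$. Write $\phi_x$ for this graph parametrization, with $\phi_x(0)=x$.

\begin{lemma}\label{lem:growth}
Let $\mu$ be symmetric, let $0\in S$, and suppose that $u(0,2R)\le Cu(0,R)$ for all $R\ge1$. If $S$ spans a space of dimension $k$, then $u(0,R)\ge cR^{k-1/2}$ for $R\ge1$, with some $c>0$.
\end{lemma}

\begin{lemma}\label{lem:charts}
Let $\mu$ be symmetric, with $\sup_z\mu(B(z,1))<\infty$. Let $M\subset S$ be nonempty and at positive distance from $S\setminus M$, and suppose that $u(x,r)=u_0(r)$ for all $x\in M$ and $r>0$. Then $M$ is a closed real analytic submanifold of some dimension $d$, it has bounded geometry, and $\mu$ is a constant multiple of $\HH^d$ on $M$.
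\end{lemma}

We also need two published estimates for a smooth function $h$ on a closed ball of radius at most $1$ in $\R^d$. In both, $0<\tau<1$.
\begin{enumerate}
\item[(Y)] (Yomdin \cite{Y}.) If the derivatives of $h$ of orders $1,\dots,k$ are bounded by $C$, then its critical values can be covered by $C'\tau^{-d/k}$ intervals of length $\tau$, where $C'=C'(C,d,k)$.
\item[(V)] (The van der Corput sublevel estimate; see \cite{CCW}.) If $|\partial_v^kh|\ge c$ throughout the ball, for some unit vector $v$ and some $k\ge1$, then $\{|h|\le\tau\}$ has volume at most $C(c,d,k)\,\tau^{1/k}$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:connected}]
We argue by induction on $N$, the case $N=0$ being trivial. We may assume that $S$ affinely spans $\R^N$.

For each $r$, the values of $u(\cdot,r)$ on $S$ form a connected set of critical values. By Sard's theorem there is only one, $u_0(r)$. Hence $\mu(B(x,\rho))$ does not depend on $x\in S$, and the masses of unit balls are bounded. By Lemma \ref{lem:charts} we may take $\mu=\HH^d|_M$, where $M=S$ is a connected analytic manifold with bounded geometry. If $d=0$ or $d=N$ we are done. We assume $1\le d<N$ and derive a contradiction.

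\medskip\noindent\emph{Step 1: limits of translates.}
The set $M\cap B(x,2\rho)$ is covered by $5^N$ balls of radius $\rho$ centered on $M$, so $u_0(2R)\le5^Nu_0(R)$. Lemma \ref{lem:growth} gives $u_0(R)\ge cR^{N-1/2}$.

By bounded geometry, any sequence $M-z_j$ with $\dist(z_j,M)$ bounded has a subsequence converging smoothly on compact sets to a manifold $M'$. This limit is uniformly connected, and $\HH^d|_{M'}$ is symmetric with the same function $u_0$. In particular $M'$ is analytic, by Lemma \ref{lem:charts}. It lies in no hyperplane, since that would give $u_0(R)\le CR^{N-1}$. This has two consequences.

First, $M$ is \emph{relatively dense}: $\dist(z,M)\le C_0$ for all $z\in\R^N$. Otherwise take $z_j$ with $\dist(z_j,M)\to\infty$, and nearest points $x_j\in M$. A limit of $M-x_j$ lies in a half-space with $0$ on its boundary. Symmetry at $0$ then puts it in the bounding hyperplane.

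Second, there are $\ell\ge1$ and $c_0>0$ such that
\begin{equation}\label{eq:type}
\max_{1\le|\alpha|\le\ell}\ |\partial^\alpha(e\cdot\phi_x)(0)|\ \ge\ c_0|e|
\qquad\text{for all }x\in M,\ e\in\R^N.
\end{equation}
Otherwise, on some limit $M'$, a nonzero linear function would vanish to infinite order at $0$. Since $M'$ is connected and analytic, it would lie in a hyperplane.

The closure of $\{M-z:z\in\R^N\}$ is therefore a compact space on which $\R^N$ acts. Replace $M$ by an element of a minimal closed invariant subset. All the properties above persist, and by Birkhoff's theorem $M$ is now \emph{uniformly recurrent}: for each neighborhood of $M$ in this space, the set of $z$ for which $M-z$ lies in that neighborhood is relatively dense.

\medskip\noindent\emph{Step 2: some normal direction has an invertible shape operator.}
For $n$ normal to $M$ at $y$, let $A_n$ be the symmetric operator on $T_yM$ representing the $n$-component of the second fundamental form. Suppose that every $A_n$ is singular.

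Let $\NN\subset\R^{2N}$ be the normal bundle, a closed analytic manifold of dimension $N$, and let $\gamma(y,n)=n$. The tangent vectors of $\NN$ are the pairs $(\dot y,\dot n)$ for which $\dot y\in T_yM$ and the tangential part of $\dot n$ is $-A_n\dot y$. Thus $d\gamma$ has kernel $\ker A_n\times\{0\}$ and range $(\ker A_n)^\perp\subset\R^N$.

Let $U\subset\NN$ be the open set where $|n|<1$ and $\dim\ker A_n$ is minimal. On $U$, let $P$ be the orthogonal projection onto $\ker A_n$. By the constant rank theorem, $\gamma$ maps small pieces of $U$ onto submanifolds, and $P$ is the projection onto their normal spaces. So $P$ is locally a function of $n$ alone, and the local fibers of $\gamma$ are open pieces of the planes $(y+\ker A_n)\times\{n\}$. By analyticity these entire planes lie in $\NN$.

For a unit vector $e$, define $\Phi_s:U\to\NN$ by $\Phi_s(y,n)=(y+sPe,n)$. Its differential
\[
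d\Phi_s(\dot y,\dot n)=\big(\dot y+s\,dP(\dot n)e,\ \dot n\big)
\]
is injective and fixes $\ker d\gamma$. Since $\gamma\circ\Phi_s=\gamma$, it follows that $\Phi_s(U)\subset U$ and $P\circ\Phi_s=P$. Hence $\Phi_s$ is a diffeomorphism of $U$, with inverse $\Phi_{-s}$. Its Jacobian at a point is
\[
J_s=|w_0+sw_1+\dots+s^Nw_N|,
\]
where the polynomial is the image under $d\Phi_s$ of a unit tangent $N$-vector.

We claim that $w_i=0$ for all $i\ge1$. If not, then $\max_{i\ge1}|w_i|\ge c$ on some open subset of $U$. By uniform recurrence, and after decreasing $c$, this holds on a subset of $U\cap\{|y|\le R\}$ of volume at least $cR^N$, for every large $R$. (The recurring copies lie in $U$ because the rank of $A_n$ is maximal there.) At such points the mean of $J_s$ over $0\le s\le T$ is at least $c'T$ for $T\ge1$, by equivalence of norms on polynomials of bounded degree. On the other hand, $\Phi_s$ maps this subset into $U\cap\{|y|\le R+T\}$, whose volume is at most $C(R+T)^N$. Thus $cc'TR^N\le C(R+T)^N$. Letting $R\to\infty$ and then $T\to\infty$ gives a contradiction, which proves the claim.

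The range of $d\Phi_s$ is therefore independent of $s$. So $(dP(\dot n)e,0)$ is tangent to $\NN$, which means that $(I-P)\,dP\,e=0$. As $e$ is arbitrary, $(I-P)\,dP=0$. Together with its transpose and the identity $P\,dP\,P=0$, this gives $dP=0$. Consequently there is a $v\ne0$ with $y+\R v\subset M$ for all $y$ in an open subset of $M$, and by analyticity for all $y\in M$.

Then $M=\R v\times M_1$ with $M_1\subset v^\perp$. The measure $\HH^{d-1}|_{M_1}$ is symmetric and has uniformly connected support, so it is flat by induction. This contradicts the fact that $M$ spans $\R^N$ and $d<N$. Hence there are $y_0\in M$ and a unit normal $n_0$ at $y_0$ with $A_{n_0}$ invertible.

\medskip\noindent\emph{Step 3: distant critical points.}
Let $R$ be large and put $\kappa=R^{-1/4}$. Constants below do not depend on $R$. For $x\in\R^N$, consider the critical points on $M$ of
\[
h_x(y)=\tfrac12|y-x|^2\qquad\text{with}\qquad R\le|y-x|\le2R.
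\]
At such a point $n=(y-x)/|y-x|$ is normal, and the Hessian of $h_x$ is $I+|y-x|A_n$. Call the point \emph{stable} if all eigenvalues of $A_n$ have modulus at least $\kappa$.

A stable critical point continues to an analytic branch $y(x)$. In a chart, the equation $\nabla h_x/R=0$ has bounded derivatives in $y$ and $x/R$, and its derivative in $y$ has an inverse of norm at most $2/\kappa$. Implicit differentiation gives, at a stable point,
\begin{equation}\label{eq:slow}
|D^ky(x)|\le C_k\,\kappa^{1-2k}R^{-k}\le C_kR^{-3/4}\qquad(k\ge1).
\end{equation}
The critical value $\sigma(x)=h_x(y(x))$ satisfies
\begin{equation}\label{eq:value}
\nabla\sigma(x)=x-y(x).
\end{equation}

There are many stable points. The function $n_0\cdot y$ has a nondegenerate critical point at $y_0$, and this persists under $C^2$-small perturbations. Uniform recurrence provides a relatively dense, $2$-separated set of points $a_i\in M$ for which $M-a_i$ is as close as we wish to $M-y_0$ near $0$. Moreover,
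\[
\frac{h_x(y)-h_x(a_i)}{|a_i-x|}=\frac{a_i-x}{|a_i-x|}\cdot(y-a_i)+\frac{|y-a_i|^2}{2|a_i-x|}.
\]
Given $z\in\R^N$, take those $a_i$ for which $1.2R\le|a_i-z|\le1.8R$ and the direction of $a_i-z$ lies in a small fixed cap around $n_0$. They give between $cR^N$ and $CR^N$ branches $y_i(x)$, defined and stable for all $x\in B(z,C_0+1)$. These branches are at mutual distance at least $1$, and $y_i(x)$ is the only critical point of $h_x$ within a fixed distance $c_1$ of itself. Let $\sigma_i(x)$ be their critical values.

\medskip\noindent\emph{Step 4: for a suitable $z$, unstable critical points are rare.}
Cover $M\cap B(0,4R)$ by $O(R^N)$ chart balls of a fixed small radius, which we call cells. Call a cell \emph{bad for $z$} if it contains an unstable critical point of $h_x$ for some $x\in B(z,C_0+1)$.

Fix a cell. Its unit normal bundle has dimension $N-1$, and $\gamma$ maps it to the unit sphere with bounded $C^2$ norm. Split the bundle into $O(\kappa^{1-N})$ pieces of diameter $\kappa$. If $A_n$ has an eigenvalue of modulus less than $\kappa$ at some point of a piece, then $d\gamma$ has a singular value less than $\kappa$ there. By Taylor's formula, the image of that piece lies in a coordinate box on the sphere with one side $C\kappa^2$ and the others $C\kappa$. Since $1/R\le\kappa^2$, the $C/R$-neighborhood of all these boxes has spherical measure $O(\kappa)$.

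If the cell is bad for $z$, then $z$ is within $3R$ of its center, and the direction from $z$ to the center lies in this neighborhood. So each cell is bad for a set of $z$ of volume $O(\kappa R^N)$. Averaging over $z\in B(0,R)$, we find a $z$ for which only $O(R^{N-1/4})$ cells are bad. Fix this $z$, and a point $x_*\in M$ with $|x_*-z|\le C_0$.

\medskip\noindent\emph{Step 5: a critical value attained only once.}
Let $i\ne j$. By \eqref{eq:slow} and \eqref{eq:value}, near $x_*$ the function
\[
\frac{\sigma_i(x)-\sigma_j(x)}{|y_i(x_*)-y_j(x_*)|}
\]
is an affine function with unit gradient, up to an error $O(R^{-3/4})$ in $C^{\ell+1}$. By \eqref{eq:type}, in the chart $\phi_{x_*}$ it has a directional derivative, of some order between $1$ and $\ell$, that is bounded away from zero on a ball of fixed radius.

Put $b=(2N+1)\ell$, and apply (V) with $\tau=R^{-b}$ to each of the $O(R^{2N})$ pairs. Outside a subset of that ball of volume $O(1/R)$,
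\begin{equation}\label{eq:sep}
|\sigma_i(x)-\sigma_j(x)|>R^{-b}\qquad\text{for all }i\ne j.
\end{equation}
The nondegenerate critical points of the functions $h_x$, $x\in M$, lie on countably many local analytic branches. So almost every $x\in M$ has the following property: two such branches with the same critical value at $x$ have the same critical value on a neighborhood of $x$ in $M$. Fix an $x\in M$ in our chart ball that has this property and satisfies \eqref{eq:sep}.

Apply (Y) to $h_x/R$ on each bad cell, with $\tau=R^{-b-1}$ and $k=8d(b+1)$. The critical values of $h_x$ on one cell are covered by $O(R^{1/8})$ intervals of length $R^{-b}$. All bad cells together need $O(R^{N-1/8})$ intervals. By \eqref{eq:sep}, each interval contains at most one of the values $\sigma_i(x)$, of which there are at least $cR^N$. So for some $i$, no unstable critical point has the value $\sigma_i(x)$.

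No other stable critical point $y$ has this value either. If it did, the two critical values would agree on $M$ near $x$. Then \eqref{eq:type}, \eqref{eq:slow} and \eqref{eq:value} would give $|y-y_i(x)|\le CR^{-3/4}<c_1$, so $y=y_i(x)$.

Thus $y_i(x)$ is the only critical point of $h_x$ at its level. By properness and nondegeneracy, the same holds for $y_i(x')$ and $h_{x'}$ whenever $x'$ is near $x$.

\medskip\noindent\emph{Step 6: the contradiction.}
Since ball masses do not depend on the center, the image $\lambda$ of $\mu$ under $h_{x'}$ is the same measure on $\R$ for all $x'\in M$. It has a smooth density away from the critical values of $h_x$. By Sard's theorem its singular support is a null set.

Let $x'\in M$ be near $x$, and let $\chi$ be a smooth cutoff with sufficiently small support that equals $1$ near $\sigma_i(x')$. By Step 5, stationary phase involves exactly one critical point, and it is nondegenerate. Hence
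\[
\Big|\int\chi(h_{x'})\,e^{\mathrm i\omega h_{x'}}\,d\mu\Big|\sim c\,\omega^{-d/2}\qquad(\omega\to\infty),
\]
with $c>0$. So $\chi\lambda$ is not smooth, and $\sigma_i(x')$ belongs to the singular support of $\lambda$.

The continuous function $\sigma_i$ therefore takes its values in a null set, and is constant on $M$ near $x$. But its ambient gradient at $x$ has length at least $R$, by \eqref{eq:value}, and its higher derivatives are bounded, by \eqref{eq:slow}. For large $R$ this contradicts \eqref{eq:type}.
\end{proof}

\subsection{Periodic Symmetric Measures}

For periodic measures no connectivity is needed, and the components of the support are not assumed to have equal dimensions.

\begin{theorem}\label{thm:periodic}
Let $\mu$ be a symmetric measure on $\R^N$ that is invariant under a lattice of rank $N$. Then there is a linear subspace $V$, of some dimension $d$, such that $\mu$ is a locally finite sum $\sum_i\theta_i\,\HH^d|_{p_i+V}$ with constants $\theta_i>0$.
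\end{theorem}

The proof is in Appendix \ref{app:periodic}. Its main point is that a minimal submanifold defined by trigonometric polynomials with a full lattice of periods is a union of planes.

\section{Finite Samples}\label{sec:finite}

Let $X_1,\dots,X_n$ be any points of $\R^N$. Let $\mu_n$ be their empirical measure and $L_{n,t}$ its graph Laplacian.

\begin{corollary}
Let $\varepsilon=\varepsilon(N,K,\eta)$ be as in Theorem \ref{thm:scale}, let $r>0$, and put $R=r\max(1/\varepsilon,\log n)$. Join points at distance at most $\varepsilon r$ by edges of their Euclidean length. Suppose that graph distances between points of $B(X_i,R)$ are at most $K$ times their Euclidean distances. Then either $\mu_n$ is $\eta$-flat at $(X_i,r)$, or
\[
|L_{n,t}\id(X_j)|>\frac{\varepsilon}{\sqrt t}
\]
for some $X_j\in B(X_i,3KR)$ and some $t$ with $\varepsilon r\le\sqrt t\le r/\varepsilon$.
\end{corollary}

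\begin{proof}
We have $u(X_i,r)\ge1/n\ge e^{-R/r}$, so Theorem \ref{thm:scale} applies to $\mu_n$.
\end{proof}

\section{Discussion of the Hypotheses}\label{sec:discussion}

\paragraph{A singularity that escapes.}
Let $\mu$ give mass proportional to $k^{-2}$ to the point $1/k\in\R$, for each nonzero integer $k$. Its support is not a manifold at $0$. For $x\in S$ and $r\le1$, the mass $\mu(B(x,r))$ is comparable to $r+x^2$, so the measures $\mu^{x,r}$ have uniformly linear growth.

Let $x_j\in S$ and $r_j\to0$, and pass to a subsequence along which $r_j/x_j^2$ has a limit in $[0,\infty]$. If the limit is $0$, then $\mu^{x_j,r_j}$ tends to a point mass at $0$. If it is finite and positive, the measures tend to a multiple of counting measure on an arithmetic progression through $0$. If it is infinite, they tend to a multiple of Lebesgue measure. Each of these limits is even, so $\sup_{x\in S}\delta(x,r)\to0$. Thus Theorem \ref{thm:gap} fails without a connectivity assumption.

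\paragraph{What is not proved.}
The constants in Theorems \ref{thm:scale} and \ref{thm:gap} come from compactness. They are not explicit, and they may depend on $N$. We also do not classify symmetric measures that are neither uniformly connected nor periodic. For those, a component of the support may lie in a proper subspace. Then \eqref{eq:type} fails, and many distant normals may have the same length.

\appendix
\section{Proofs of the Remaining Results}

\subsection{Proofs of Lemmas \ref{lem:growth} and \ref{lem:charts}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
Let $\mathbb E$ denote expectation under $e^{-|y|^2/2R^2}d\mu(y)/u(0,R)$. Then
\[
\mathbb E\,e^{|y|^2/4R^2}=\frac{u(0,\sqrt2R)}{u(0,R)}\le C,
\qquad
m(z,R)=\frac{\mathbb E\,[\,y\,e^{z\cdot y/R^2}]}{\mathbb E\,e^{z\cdot y/R^2}} .
\]
The last denominator is at least $1$, since $\mathbb E\,y=0$. Differentiating twice gives $|D_z^2m|\le C'/R$ for $|z|\le R$.

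For fixed $x\in S$, symmetry and \eqref{eq:hess} now yield
\[
x=m(x,R)-m(0,R)=\Sigma(0,R)\,x+O(|x|^2/R).
\]
So $\Sigma(0,R)$ tends to the identity on the span of $S$. Since $R\,\partial_R\log u(0,R)=\operatorname{tr}\Sigma(0,R)$, this logarithmic derivative exceeds $k-1/2$ for large $R$. Integrating proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:charts}]
The function
\[
F(z)=\int_1^2\big(u(z,r)-u_0(r)\big)^2\,dr
\]
is real analytic. If $F(z)=0$, then $u(z,r)=u_0(r)$ for all $r$, and so $z\in S$ by \eqref{eq:dist}. Thus, in a fixed neighborhood of $M$, the zero set of $F$ is exactly $M$. In particular $M$ is a submanifold, of some dimension $d$, near at least one of its points.

By uniqueness of the Laplace transform, $\mu(B(x,\rho))$ is the same for all $x\in M$. Packing and covering near the smooth point show that this mass is comparable to $\rho^d$ for $\rho\le1$.

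Let $x_j\in M$ and $r_j\to0$. The measures $\mu^{x_j,r_j}$ give $B(0,R)$ mass at most $CR^N$ for $R\ge1$. So a subsequence converges, together with its Gaussian moments. The limit is symmetric, and gives $B(0,R)$ mass comparable to $R^d$ for all $R>0$. By Lemma \ref{lem:growth}, its support spans at most $d$ dimensions. Hence the $N-d$ smallest eigenvalues of $\Sigma(x,r)$ tend to zero as $r\to0$, uniformly in $x\in M$.

Fix an $r$ for which these eigenvalues are at most $1/2$. Given $x\in M$, let $\Pi$ project onto the span of their eigenvectors. The analytic map $z\mapsto\Pi\nabla\log u(z,r)$ vanishes on $S$. By \eqref{eq:hess}, its derivative at $x$, as a map onto the range of $\Pi$, has a right inverse of norm at most $2r^2$. Its derivatives of each order are bounded on $B(x,1)$, uniformly in $x$. By the implicit function theorem, its zero set in a box of fixed size around $x$ is a connected analytic $d$-dimensional graph $\Gamma$, with uniform bounds.

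The part of $M$ in this box lies in $\Gamma$. It has positive $\HH^d$-measure, since $\mu(B(y,\rho))\le C\rho^d$ on $M$. So $F$ vanishes on a subset of $\Gamma$ of positive measure, hence on all of $\Gamma$, and $\Gamma\subset M$. This proves analyticity and bounded geometry.

Finally, $\mu|_M$ is absolutely continuous with respect to $\HH^d$. Its density is constant by the differentiation theorem, because ball masses do not depend on the center.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:scale} and \ref{thm:gap}}\label{app:gap}

Suppose that $\delta(\cdot,r)\le\varepsilon$ at two points at distance $s\le\varepsilon r$. By \eqref{eq:hess}, the values of $\log u(\cdot,r)$ at these points differ by at most $\varepsilon s/r+s^2/2r^2\le2\varepsilon s/r$. Summing along a chain, hypotheses (i) and (iii) give
\begin{equation}\label{eq:harnack}
|\log u(y,r)-\log u(x,r)|\le2\varepsilon K\,|y-x|/r\qquad\text{for }y\in S\cap B(x,R).
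\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:scale}]
Suppose that the theorem fails for $\varepsilon=1/j$, for every $j\ge4K$. Let $\mu_j$ be the rescaled counterexample $\mu^{x,r}$, with support $S_j$ and Gaussian integral $u_j$, and let $R_j\ge j$ be the corresponding ratio $R/r$.

We have $u_j(0,1)=1$, and \eqref{eq:harnack} gives $\mu_j(B(y,1))\le e^{1/2+|y|}$ for $y\in S_j\cap B(0,R_j)$. A covering argument yields $\mu_j(B(0,\rho))\le Ce^{2\rho}$ for $\rho\le R_j$. The same bound holds for larger $\rho$, because the total mass is at most $e^{R_j}$ by (ii).

Along a subsequence, $\mu_j$ therefore converges vaguely to a nonzero measure $\nu$. For every bandwidth, $u_j$ and $\nabla u_j$ converge locally uniformly to $u_\nu$ and $\nabla u_\nu$. We may also assume that $S_j$ converges locally in the Hausdorff sense to a closed set $S_\infty\supset\spt\nu$, with $0\in S_\infty$.

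By (i) and the Arzel\`a--Ascoli theorem, $S_\infty$ is $K$-quasiconvex. By (iii), $\nabla u_\nu(\cdot,\rho)=0$ on $S_\infty$ for every $\rho$. So each $u_\nu(\cdot,\rho)$ is constant on $S_\infty$, and \eqref{eq:dist} shows that $S_\infty=\spt\nu$.

Theorem \ref{thm:connected} now says that $\nu$ is flat. Its plane passes through $0$, and $u_\nu(0,1)=1$ fixes its density as $(2\pi)^{-d/2}$. Hence the $j$th counterexample is $\eta$-flat for large $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Given $\eta$, take $\varepsilon\le1/4K$ as in the proof above, and suppose that $g(x_0)<\varepsilon$. Fix a small $R$ such that (i) and (iii) hold for all $x\in S\cap B(x_0,R/2)$ and all small $r$.

By a covering argument, for each small $r$ some $y\in S\cap B(x_0,R/2)$ has $u(y,r)\ge c'r^N$, with $c'$ independent of $r$. Then \eqref{eq:harnack} gives $u(x,r)\ge c'r^Ne^{-R/2r}$, so (ii) holds for small $r$. Thus $\mu$ is $\eta$-flat at $(x,r)$ for all $x\in S$ near $x_0$ and all small $r$. This proves the forward implication in (b).

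For (a), take $\eta$ small in terms of $N$, and let $c=\varepsilon/2$. The approximating planes at $(x,r)$ and $(x',r')$ have the same dimension whenever $|x-x'|\le r$ and $r/2\le r'\le r$. So a single dimension $d$ serves near $x_0$ at all small scales. Reifenberg's theorem \cite{R,DT} states that a closed set with such two-sided approximations by $d$-planes, at all nearby points and all small scales, is locally homeomorphic to $\R^d$, provided $\eta$ is small in terms of $N$. (For $d=0$ the point is isolated, and for $d=N$ it is interior.)

For the reverse implication in (b), flatness gives $\mu(B(x,2r))\le2^{N+1}\mu(B(x,r))$ for $x\in S$ near $x_0$ and $r$ below a fixed scale. Since $\mu$ is finite, $\mu^{x,r}(B(0,\rho))\le C\rho^{N+1}$ for all $\rho\ge1$, uniformly in such $x$ and $r$. As $x\to x_0$ and $r\to0$, every subsequential limit of $\mu^{x,r}$ is flat through $0$, and the Gaussian moments converge. Hence $\delta(x,r)\to0$.
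\end{proof}

\subsection{Proof of Theorem \ref{thm:periodic}}\label{app:periodic}

\paragraph{The support is a union of minimal submanifolds.}
Group the Fourier series of $\mu$ by the length $\omega$ of the frequency:
\[
u(x,r)=(2\pi r^2)^{N/2}\sum_\omega e^{-r^2\omega^2/2}\,\psi_\omega(x).
\]
Each $\psi_\omega$ is a trigonometric polynomial, and symmetry gives $\nabla\psi_\omega=0$ on $S$ for every $\omega$. The common zero set $Z$ of these gradients is a real algebraic subset of the torus, so it has finitely many components. On each component every $u(\cdot,r)$ is constant, by Sard's theorem. By \eqref{eq:dist}, $S$ is the preimage of a union of components of $Z$.

Lemma \ref{lem:charts} applies to the preimage $M$ of any one of these components. So $M$ is an analytic $d$-manifold carrying a constant density. On such a manifold $L_t\id\to-\frac12\Delta_M\id$ as $t\to0$ \cite{BN,HAL}, and therefore $M$ is minimal.

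\paragraph{Each connected component is a plane.}
Assume $0<d<N$. Choose linear coordinates in which the lattice is $2\pi\mathbb Z^N$; the metric becomes a constant positive definite form. Locally $M$ is the graph of a map $f$ over $d$ of the coordinates. Minimality reads
\begin{equation}\label{eq:minimal}
\sum_{p,q}G^{pq}(Df)\,\partial_p\partial_qf=0,
\end{equation}
where $G$, the adjugate of the induced metric, is a polynomial in $Df$. It is positive definite when $Df$ is real.

The image of $M$ in the torus is semialgebraic of dimension $d$. So each $e^{\mathrm if_j(z)}$ is a root of an irreducible polynomial whose coefficients are trigonometric polynomials in $z$. Consider the discriminants, leading coefficients and constant coefficients of these polynomials. None vanishes identically. The complement of their zeros in $\mathbb C^d$ is connected, and $f$ continues analytically along every path in it. Equation \eqref{eq:minimal} persists under continuation.

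Choose a narrow open convex cone $\mathcal C$ around a generic direction, and a point $\zeta_0$ far out in it. On the tube $\{\operatorname{Im}z\in\zeta_0+\mathcal C\}$, each of the trigonometric polynomials just listed has one term that exceeds twice the sum of the moduli of the others. Continue $f$ to this simply connected tube.

Translations by $2\pi\mathbb Z^d$ permute finitely many roots, so each $e^{\mathrm if_j}$ is periodic under $2\pi k\mathbb Z^d$ for some integer $k\ge1$. It follows that
\[
f(z)=Az+\sum_{\alpha\in k^{-1}\mathbb Z^d}c_\alpha e^{\mathrm i\alpha\cdot z},
\]
with a \emph{real} matrix $A$.

The usual upper and lower bounds for roots in terms of coefficients give $|\operatorname{Im}f|\le C(1+|\operatorname{Im}z|)$ on the tube. Taking Fourier coefficients on $\{\operatorname{Im}z=\zeta\}$, we obtain
\[
|c_\alpha e^{-\alpha\cdot\zeta}-\overline{c_{-\alpha}}\,e^{\alpha\cdot\zeta}|\le C(1+|\zeta|).
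\]
Hence $c_\alpha=0$ unless $\alpha\cdot\zeta\ge0$ for all $\zeta\in\mathcal C$. For a fixed $\zeta\in\mathcal C$, the frequencies that occur thus satisfy $\alpha\cdot\zeta\ge c|\alpha|$.

Suppose that a nonzero frequency occurs, and choose one, $\alpha$, that minimizes $\alpha\cdot\zeta$. A sum of two or more nonzero frequencies has a larger scalar product with $\zeta$. So the coefficient of $e^{\mathrm i\alpha\cdot z}$ in \eqref{eq:minimal} is
\[
-\sum_{p,q}G^{pq}(A)\,\alpha_p\alpha_q\,c_\alpha .
\]
This is nonzero, because $A$ and $\alpha$ are real. The contradiction shows that $f$ is affine.

\paragraph{The planes are parallel.}
We now know that $S$ is a locally finite union of disjoint planes, each with constant density. Let the line $x+\R v$ lie in one of them, and let $S'$ be the union of the planes that are not invariant under translation by $v$.

The contribution of the invariant planes to $u(x+sv,r)$ does not depend on $s$. Neither does the total, so neither does the contribution of $S'$. If $S'$ is nonempty, \eqref{eq:dist} applied to $\mu|_{S'}$ shows that $\dist(x+sv,S')^2$ is constant in $s$. But on a bounded interval this function is the minimum of finitely many nonconstant quadratic polynomials, which cannot be constant. Hence $S'$ is empty, and all the planes are translates of one subspace. \qed

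\end{document}
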